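# Multiscale scanning with adaptive illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much light is needed to find anomalies of unknown position, size and shape in a Poisson field on $\{1,\dots,n\}^d$ when the illumination may react to the photons seen so far. The background is a nuisance parameter and the family-wise error rate is fixed. Each anomaly of unit Kullback–Leibler strength may be missed with probability $\beta_n$, which tends to zero at most polynomially fast. The dose is the exposure per pixel spent on an empty specimen. Suppose that bleaching caps the exposure of each pixel at a polylogarithmic level of larger order than $\log n$, and that the candidate regions have size $o(n^d)$ and satisfy matching local covering and packing conditions. Then the minimal dose is asymptotically $(\sqrt{\kappa_n}+\sqrt{\log(1/\beta_n)})^2$, where $\kappa_n$, assumed to be of order between $\log\log n$ and $\log n$, is the entropy of the regions through a single pixel. Three rounds of scanning attain this dose, and no sequential design improves on it, even if the background is known. For boxes with sizes ranging from $n^{o(1)}$ to at least a power of $n$, we have $\kappa_n=d\log\log n$. This has to be replaced by $(d+1)\log\log n$ if only one pre-scan is allowed, and by $d\log n$ if none is. Without a cap, the corresponding value for cubes and for planar rectangles is $\log\log n$.

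*AMS classification numbers:* 62L05, 62C20, 62M30, 62J15.

## 1 Introduction

Multiscale scanning finds anomalies in a random field by testing many candidate regions of different sizes at once. For data that have already been recorded its detection power is well understood, see e.g. Dümbgen and Spokoiny (2001), Arias-Castro et al. (2005, 2011), Walther (2010) and König et al. (2020).

König et al. (2023) extended the method to an unknown baseline and put it to a different use. In super-resolution fluorescence microscopy, light destroys the markers. They therefore scan a briefly exposed image in order to decide, with error control, where further light should go. The adaptive illumination schemes of Staudt et al. (2011) and Heine et al. (2017) pursue the same aim without such control. Three questions arise. How short may the pre-scan be? Is one pre-scan enough? Could a microscope that reacts to every single photon do better?

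### 1.1 Setup

Let $I=\{1,\dots,n\}^d$ and $N=n^d$. A *specimen* is a vector of intensities $\lambda_i\ge\lambda_0$, $i\in I$, with unknown background $\lambda_0>0$. At time $u\ge0$ the beam points at a pixel $i_u$, and the photon count $X_u$ is a counting process with intensity $\lambda_{i_u}$. Let $\mathcal F_u$ be generated by the counts up to time $u$ and by an auxiliary randomization whose law does not depend on the specimen.

Let $\mathcal R_n$ be a system of non-empty subsets of $I$. A *procedure* consists of a predictable path $(i_u)$, a finite stopping time $\zeta$, and an $\mathcal F_\zeta$-measurable list $\mathcal S\subset\mathcal R_n$ of reported regions. The *exposure* $\tau_i$ is the time spent on pixel $i$ up to $\zeta$, and $\tau(R)=\sum_{i\in R}\tau_i$. The *dose* is $\bar\tau=\tau(I)/N=\zeta/N$.

A procedure is *capped* if $\tau_i\le T_n$ for all $i$, where $T_n$ is the exposure that a pixel tolerates before it bleaches. It has $k$ *rounds* if $[0,\zeta]$ splits into $k$ consecutive intervals, such that the length of each interval and the path of the beam on it are fixed at its beginning. One round is a non-adaptive design. Two rounds are a pre-scan followed by a main scan.

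### 1.2 Anomaly detection

Reporting $R$ means rejecting the hypothesis $H_R$ that $\lambda_i=\lambda_0$ for all $i\in R$. Let $K(a,b)=a\log(a/b)-a+b$ be the Kullback–Leibler divergence of two Poisson laws. Write $\bar\lambda=N^{-1}\sum_i\lambda_i$ and $\lambda_R=\min_{i\in R}\lambda_i$. We call $R$ *visible* if

$$\lambda_R>\bar\lambda\qquad\text{and}\qquad |R|\,K(\bar\lambda,\lambda_R)\ge1. \tag{1}$$

Since $\lambda_0$ is unknown, the contrast is measured against the field average. The constant $1$ only fixes the unit of time. Small bright and large faint anomalies thus count as equally strong if they yield the same information per unit of exposure. A procedure is *valid* if, for every specimen and every background,

$$\mathbb P[H_R\text{ is true for some }R\in\mathcal S]\le\alpha,\qquad \mathbb P[R\notin\mathcal S]\le\beta_n\ \text{ for each visible }R\in\mathcal R_n. \tag{2}$$

The first condition is strong control of the family-wise error rate (FWER). We ask how small the dose of a valid procedure can be on an empty specimen. With $\ell_n=\log(1/\beta_n)$, all answers will have the form

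$$\Psi(A)=\big(\sqrt A+\sqrt{\ell_n}\big)^2. \tag{3}$$

### 1.3 Fixed designs, and adaptive designs for a known scale

Under uniform exposure, detecting $R$ requires information of about $\log(N/|R|)$, see Dümbgen and Spokoiny (2001) and Chan and Walther (2013) for the Gaussian case. This is the price of the unknown position. With a proper scale calibration, the unknown size costs nothing further to first order.

Adaptive designs have mainly been studied for Gaussian observations. Haupt et al. (2011) and Malloy and Nowak (2014) showed that repeatedly discarding unpromising coordinates removes the price of position. For symmetric classes of regions of one common size, Castro (2014) proved that, in our normalization, a testing risk $\beta$ requires a dose of at least $\log(1/(2\beta))$. He nearly matched this bound by subsampling at a rate that depends on the size, and concluded that the geometry of the class hardly matters. Castro and Tánczos (2015) treat support recovery for intervals, stars and submatrices of known size and amplitude.

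These results do not cover the multiscale problem. No single subsampling rate suits all sizes, and a lower bound that compares the null hypothesis with one alternative at a time cannot see how many sizes and shapes there are. Iterated logarithms are familiar as the price of unknown smoothness (Spokoiny, 1996) or of an unknown effect size (Farrell, 1964). However, we know of no sharp result for adaptive designs and anomalies of unknown size and shape.

### 1.4 Our contribution and outline of the paper

**Our contribution.** Let $\beta_n\to0$ at most polynomially fast, and let the cap be polylogarithmic and of larger order than $\log n$. Suppose that the regions have size $o(N)$ and that $e^{(1+o(1))\kappa_n}$ essentially different ones pass through a pixel, in the sense of Assumption 2. We prove that the minimal dose is $(1+o(1))\Psi(\kappa_n)$. Thus adaptivity removes the entropy of position and nothing more. The assumption holds for boxes and cubes over a polynomial range of sizes, and for the translates of any sufficiently rich dictionary of convex shapes that are wide compared with a pixel and small compared with the field.

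For boxes and cubes with sizes ranging from $n^{o(1)}$ to at least a power of $n$, we also determine the effect of the number of rounds. For cubes and planar rectangles we remove the cap. The minimal dose is $(1+o(1))\Psi(A)$ with $A$ as follows.

| Regions | Cap | One round | Two rounds | Three rounds, or fully sequential |
|---|---|---|---|---|
| Boxes | yes | $d\log n$ | $(d+1)\log\log n$ | $d\log\log n$ |
| Cubes | yes or no | $d\log n$ | $2\log\log n$ | $\log\log n$ |
| Boxes, $d=2$ | no | $2\log n$ | $2\log\log n$ | $\log\log n$ |

The gain has a simple explanation. A pixel can be dismissed once no region *through this pixel* looks suspicious. For intervals, the relevant fluctuations are therefore those of the law of the iterated logarithm, whereas a fixed design has to overcome Lévy's modulus of continuity.

The main work is the lower bound. A sequential design can steer light towards regions whose likelihood ratio is currently large, and light on one pixel serves all regions through it. We show that a suitably stopped mixture of the likelihood ratios through a pixel has $L^p$ norm at most $1+o(1)$ for some $p\to\infty$, under *every* capped design. Pixels at which this mixture is large are then too rare to be exploited.

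**Outline of the paper.** Section 2 describes the method. Section 3 contains the assumptions, examples and theorems, and Section 4 a discussion. All proofs are given in the appendix.

## 2 Proposed method: iterated multiscale scanning

The method combines the elimination principle of Haupt et al. (2011), approximating systems of regions as in Arias-Castro et al. (2005) and Walther (2010), and estimation of the background on the largest scale as in König et al. (2023).

Fix $\varepsilon\in(0,1/12]$. Assign to each $R\in\mathcal R_n$ a subset $Q(R)\subset R$ with $|Q(R)|\ge(1-\varepsilon)|R|$, in such a way that many regions share the same subset. Let $\mathcal Q_n=\{Q(R):R\in\mathcal R_n\}$, and let $\mu_n$ be the largest number of members of $\mathcal Q_n$ through one pixel. Given $k\le3$ and numbers $a_1,\dots,a_k$ with $a_k=a_*:=\log(2N\mu_n/\alpha)$, put

$$t_j=(1+8\varepsilon)^2\Psi(a_j),\qquad z_j=\sqrt{a_j}+2\varepsilon\sqrt{t_j},\qquad y=\sqrt{\ell_n+2\log\log n}. \tag{4}$$

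Unless stated otherwise, $k=3$ and $(a_1,a_2,a_3)=(\kappa_n,\ \kappa_n+\log\log n,\ a_*)$. We write $\tau^{(j)}(Q)$ and $Y^{(j)}(Q)$ for the exposure of $Q$ and the number of photons from $Q$ in round $j$.

**Algorithm 1 (Iterated multiscale scanning).** Initially all $Q\in\mathcal Q_n$ are alive.

1. In round 1, expose every pixel for time $t_1$. Set $\hat\lambda=\big(\sqrt{Y^{(1)}(I)}+y\big)^2/(Nt_1)$.
2. In each round $j\ge2$, expose every pixel that belongs to a living set for time $t_j$.
3. After each round $j\ge1$, a living set $Q$ stays alive if and only if
$$\sqrt{2Y^{(j)}(Q)}-\sqrt{2\hat\lambda\,\tau^{(j)}(Q)}\ \ge\ z_j. \tag{5}$$
4. After round $k$, report all $R\in\mathcal R_n$ that contain a living set.

Only the last round controls the FWER. The earlier rounds ensure that few background pixels take part in it. The method needs neither simulated quantiles nor a lower bound on the scales.

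## 3 Assumptions and detailed theory

### 3.1 Notation

The dimension $d$ is fixed, limits refer to $n\to\infty$, and $c,C$ are positive constants that do not depend on $n$. We write $\mathbb P_0$ and $\mathbb E_0$ for the empty specimen $\lambda_i\equiv\lambda_0$.

A sequence $t_n^*$ is the *critical dose* of a class of procedures if the following holds for every $\varepsilon\in(0,1)$. The class contains a sequence of procedures, valid for large $n$, such that

$$\mathbb E_0\big[(\bar\tau/t_n^*-1-\varepsilon)_+\big]\to0\quad\text{for every }\lambda_0>0, \tag{6}$$

and every sequence of valid procedures in the class satisfies

$$\limsup_{n\to\infty}\mathbb P_0\big[\bar\tau\le(1-\varepsilon)t_n^*\big]\le\alpha\quad\text{for every }\lambda_0>0. \tag{7}$$

This determines $t_n^*$ up to a factor $1+o(1)$. The bound $\alpha$ in (7) cannot be replaced by $0$, because a procedure may spend part of its error probability on reporting all regions without measuring.

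### 3.2 Assumptions and examples

**Assumption 1 (Errors and cap).** The level $\alpha\in(0,1)$ is fixed, $\ell_n\to\infty$ and $\ell_n=O(\log n)$. The cap satisfies $T_n/\log n\to\infty$ and $T_n\le(\log n)^C$.

The cap thus leaves room for an ordinary non-adaptive scan, whose exposure is of order $\log n$.

**Assumption 2 (Local entropy).** We have $\max_{R\in\mathcal R_n}|R|=o(N)$, and $\kappa_n$ is a sequence with $c\log\log n\le\kappa_n\le C\log n$ and the following properties.

(a) **Covering.** For every fixed $\varepsilon$, the sets $Q(R)$ in Section 2 can be chosen such that $\mu_n\le e^{(1+o(1))\kappa_n}$.

(b) **Packing.** There are numbers $\rho_n>0$ that tend to zero faster than every power of $1/\log n$, a system $\mathcal P_n\subset\mathcal R_n$ of regions of size at least $1/\rho_n$, and weights $w_R>0$, $R\in\mathcal P_n$, such that for all $i\in I$ and $R_0\in\mathcal P_n$

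$$\sum_{R\ni i}w_R\le1,\qquad \sum_Rw_R|R|=(1-o(1))N,\qquad \sum_{R\ni i,\ R\sim R_0}w_R\le\delta_n, \tag{8}$$

where $\delta_n=e^{-(1-o(1))\kappa_n}$. The sums run over $\mathcal P_n$, and $R\sim R_0$ means $|R\cap R_0|>\rho_n\sqrt{|R||R_0|}$.

Part (a) bounds the number of essentially different regions through a pixel from above, and part (b) bounds it from below. We call the packing *laminar* if any two members of $\mathcal P_n$ are nested or disjoint.

By *boxes* we always mean the system of all axis-parallel boxes $R\subset I$ with $r_n\le|R|\le m_n$, where $1\le r_n=n^{o(1)}$ and $n^c\le m_n=o(N)$. *Cubes* are the boxes with equal side lengths. Two convex bodies in $\mathbb R^d$ are called *comparable* if each has a translate contained in twice the other.

**Proposition 3.1.** *Assumption 2 holds in the following cases.*

*(a) For boxes, with $\kappa_n=d\log\log n$.*

*(b) For cubes, with $\kappa_n=\log\log n$ and a laminar packing.*

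*(c) Let $\mathcal V_n$ be any collection of convex bodies whose inradii tend to infinity and whose diameters are $o(n)$, both uniformly. Let $\mathcal R_n$ consist of all sets $(V+v)\cap\mathbb Z^d\subset I$ with $V\in\mathcal V_n$ and $v\in\mathbb R^d$. Let $J_n$ be the largest number of pairwise incomparable members of $\mathcal V_n$. If $\log J_n/\log\log n\to\infty$, then Assumption 2 holds with $\kappa_n=\log J_n$.*

**Example 3.2 (Filaments).** Let $d=2$ and $0<a<1$. For straight filaments of length $n^a$ and width $\log n$ in all orientations, $J_n$ is of order $n^a/\log n$. Hence we may take $\kappa_n=a\log n$.

### 3.3 Main results and implications

To describe the exposure on non-empty specimens as well, call a pixel $i$ *quiet* if

$$\sum_{l\in R}(\lambda_l-\lambda_0)\le\varepsilon\sqrt{\lambda_0|R|}\qquad\text{for all }R\in\mathcal R_n\text{ with }i\in R. \tag{9}$$

In particular, a pixel is quiet if it shares no candidate region with an anomalous pixel.

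**Theorem 3.3 (Minimal dose).** *Grant Assumption 1.*

*(a) Under Assumption 2(a), Algorithm 1 is capped and valid for all large $n$. Uniformly over all specimens, backgrounds and quiet pixels $i$,*
$$\mathbb E[\tau_i]\le(1+8\varepsilon)^2\,\Psi(\kappa_n)+o(1).$$

*(b) Under Assumption 2(b), every sequence of valid capped procedures satisfies (7) with $t_n^*=\Psi(\kappa_n)$. This remains true if $\lambda_0$ is known, that is, if (2) is required only for the background used in (7). If the packing is laminar, it also holds without the cap.*

*Consequently, under Assumptions 1 and 2, the critical dose of capped procedures is $\Psi(\kappa_n)$, and it is attained with three rounds.*

**Remark 3.4.** To first order, neither knowledge of the background nor feedback after every photon improves on two pre-scans. If a specimen has $k_n$ visible structures of interest and $k_n\beta_n\to0$, then all of them are reported with probability tending to one.

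In contrast to the case of a known size without a cap, the geometry matters greatly. For $\ell_n=O(\log\log n)$, the critical dose for boxes is of order $\log\log n$. For the filaments in Example 3.2 it is of order $\log n$, so that adaptive illumination can save at most a constant factor.

**Theorem 3.5 (Number of rounds).** *Grant Assumption 1 and consider boxes or cubes. The critical dose of capped procedures is $\Psi(\log N)$ for one round and $\Psi(\kappa_n+\log\log n)$ for two rounds.*

For $\ell_n=o(\log\log n)$, a single pre-scan therefore attains the optimal order. It misses the optimal constant by the factor $(d+1)/d$ for boxes and by the factor $2$ for cubes.

**Theorem 3.6 (No cap).** *Let $\alpha$ and $\beta_n$ be as in Assumption 1, and allow arbitrary exposures. Consider cubes in any dimension, or boxes in dimension $d\le2$. The critical dose is $\Psi(\log N)$ for one round, $\Psi(2\log\log n)$ for two rounds, and $\Psi(\log\log n)$ both for three rounds and for arbitrary procedures.*

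Thus the cap cannot be dropped from Theorem 3.3(b) in general. For planar rectangles and $\ell_n=o(\log\log n)$, it doubles the critical dose. Without it, the light can be concentrated on rare pixels at which many suspicious rectangles of about equal area cross. The unknown aspect ratio is then free, and only the unknown area has to be paid for.

## 4 Discussion

Under Assumptions 1 and 2, the dose needed for multiscale anomaly detection is governed by the regions through one pixel. The optimal design is simple: three scans, of which the last two cover only a small part of an empty field.

Our results are first-order asymptotics. Since $\log\log n$ grows very slowly, the constants in (4) would need tuning in practice, and we have not studied finite-sample performance. The model neglects the point spread function and the travel time of the beam. The lower bounds concern the light spent on an empty specimen. We do not claim that Algorithm 1 is optimal near anomalies, where it may use an exposure of order $\log n$.

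For boxes, two cases remain open: caps that grow faster than every power of $\log n$ when $d\ge2$, and no cap when $d\ge3$. There our results only bound the dose between $\Psi(\log\log n)$ and $\Psi(d\log\log n)$.

## A Proofs

Throughout, $n$ is sufficiently large.

### A.1 Preparations

**Lemma A.1 (Poisson tails).** *Let $Z$ be Poisson with mean $\nu>0$, and let $x\ge0$. Then*

*(a) $\mathbb P[\sqrt{2Z}\ge\sqrt{2\nu}+x]\le e^{-x^2}$ and $\mathbb P[\sqrt Z\le\sqrt\nu-x]\le e^{-x^2}$;*

*(b) if $0<\nu_0\le\nu_1\le\nu$ and $x\le\sqrt{K(\nu_0,\nu_1)}$, then*
$$\mathbb P\big[\sqrt{2Z}\le\sqrt{2\nu_0}+x\big]\le\exp\big(-(\sqrt{K(\nu_0,\nu_1)}-x)^2\big).$$

*Proof.* By Chernoff's bound, the tail of $Z$ beyond $u$ is at most $e^{-K(u,\nu)}$, on either side of $\nu$. With $z=\log(\nu/u)$ we have $K(u,\nu)=u(e^z-1-z)$, and $g(u)=\sqrt{K(u,\nu)}$ satisfies $|g'(u)|=|z|/(2g(u))$. Comparing $e^z-1-z$ with $z^2/2$ gives $|g'(u)|\ge(2u)^{-1/2}$ for $u>\nu$ and $|g'(u)|\le(2u)^{-1/2}$ for $u<\nu$.

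The first inequality yields $g(u)\ge\sqrt{2u}-\sqrt{2\nu}$ for $u>\nu$, hence the first bound in (a). The second bound follows from $e^z-1-z\ge(e^{z/2}-1)^2$.

In (b) we may assume $\nu=\nu_1$, by stochastic monotonicity. Define $u$ by $\sqrt{2u}=\sqrt{2\nu_0}+x$. The upper bound on $|g'|$ shows first that $u\le\nu$, and then that $g(u)\ge g(\nu_0)-x$. ∎

We use the likelihood formula for counting processes (Brémaud, 1981, Chapter VI). Let $X$ have predictable intensities $\gamma_u$ and $\gamma'_u$ under $\mathbb P$ and $\mathbb P'$, both bounded and bounded away from zero, and let the two laws agree on $\mathcal F_0$. For a bounded stopping time $\sigma$, the density of $\mathbb P'$ with respect to $\mathbb P$ on $\mathcal F_\sigma$ is

$$Z_\sigma=\exp\Big(\int_0^\sigma\log\frac{\gamma'_u}{\gamma_u}\,dX_u-\int_0^\sigma(\gamma'_u-\gamma_u)\,du\Big), \tag{10}$$

and $Z$ is a $\mathbb P$-martingale.

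**Lemma A.2 (Moments of likelihood ratios).** *If $\gamma,\gamma'\ge\lambda_0$ and $\int_0^\sigma(\gamma'_u-\gamma_u)^2du\le2\lambda_0v$, then $\mathbb E[Z_\sigma^{1+\eta}\mid\mathcal F_0]\le e^{\eta(1+\eta)v}$ for $0<\eta\le1$.*

*Proof.* Put $r=\gamma'/\gamma$. By (10), $Z_\sigma^{1+\eta}$ is the likelihood ratio for the intensity $\gamma r^{1+\eta}$, multiplied by
$$\exp\int_0^\sigma\gamma_u\big[r_u^{1+\eta}-1-(1+\eta)(r_u-1)\big]\,du.$$
By Taylor's formula, the integrand is at most $\eta(1+\eta)(\gamma'_u-\gamma_u)^2/(2\min\{\gamma_u,\gamma'_u\})$. ∎

### A.2 Proof of Theorem 3.3(a)

For later use we allow any $k\le3$ and any $a_j$ between $c\log\log n$ and $C\log n$ with $a_k=a_*$. The proof of validity uses about the rounds $j\ge2$ only that $\tau^{(j)}(Q)\ge t_j|Q|$ for every living $Q$. Given the earlier rounds, the counts of a round are Poisson. Algorithm 1 is capped because $\sum_jt_j=O(\log n)$.

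By Lemma A.1(a), the events
$$\Omega_-=\{\hat\lambda\ge\bar\lambda\},\qquad\Omega_+=\big\{\sqrt{\hat\lambda}\le\sqrt{\bar\lambda}+2y/\sqrt{Nt_1}\big\}$$
fail with probability at most $e^{-y^2}$ and $e^{-2y^2}$, respectively.

*Level.* On $\Omega_-$ we have $\hat\lambda\ge\lambda_0$. If $H_Q$ is true, the probability that $\Omega_-$ occurs and $Q$ survives round $k$ is therefore at most $e^{-a_*}$. Since $\#\mathcal Q_n\le N\mu_n$, the FWER is at most $\alpha/2+e^{-y^2}\le\alpha$.

*Power.* Let $R$ be visible and $Q=Q(R)$. If $Q$ is alive in round $j$, write $\tau^{(j)}(Q)=\theta|Q|$ with $\theta\ge t_j$. As $y^2=O(t_1)$ and $|Q|=o(N)$, on $\Omega_+$ we have
$$\sqrt{2\hat\lambda\theta|Q|}\le\sqrt{2\bar\lambda\theta|Q|}+\varepsilon\sqrt\theta.$$
Apply Lemma A.1(b) with $\nu_0=\theta|Q|\bar\lambda$, $\nu_1=\theta|Q|\lambda_R$ and $x=z_j+\varepsilon\sqrt\theta$. By (1), $\sqrt{K(\nu_0,\nu_1)}\ge(1-\varepsilon)\sqrt\theta$. Since $(1-4\varepsilon)(1+8\varepsilon)\ge1+\varepsilon$,
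$$\sqrt{K(\nu_0,\nu_1)}-x\ge(1-4\varepsilon)\sqrt{t_j}-\sqrt{a_j}\ge(1+\varepsilon)\sqrt{\ell_n}.$$
Hence $\mathbb P[R\notin\mathcal S]\le3\beta_n^{1+2\varepsilon}+\beta_n^2\le\beta_n$.

*Exposure.* Let $i$ be quiet and $i\in Q=Q(R)$. By (9) and $|R|\le2|Q|$, the mean $\nu=t_j\sum_{l\in Q}\lambda_l$ of $Y^{(j)}(Q)$ for a living $Q$ satisfies $\sqrt{2\nu}\le\sqrt{2\lambda_0t_j|Q|}+\varepsilon\sqrt{t_j}$. So the probability that $\Omega_-$ occurs and $Q$ survives round $j$ is at most $e^{-a_j-\varepsilon^2t_j}$. Summing over $Q\ni i$ gives

$$\mathbb E\big[\tau_i^{(j+1)}\big]\le t_{j+1}\big(\mu_ne^{-a_j-\varepsilon^2t_j}+e^{-y^2}\big). \tag{11}$$

For the default parameters, $t_2=O(t_1)$, $t_3=O(\log n)$, $\mu_n\le e^{\kappa_n+o(t_1)}$ and $e^{-y^2}\le(\log n)^{-2}$. Thus (11) tends to zero for $j=1,2$, and $\mathbb E[\tau_i]\le t_1+o(1)$. Since $\bar\tau\ge t_1$ and $\varepsilon$ is arbitrary, this also gives (6). ∎

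### A.3 Local mixtures under adaptive designs

All lower bounds start from the same construction. It uses two standard devices: truncation of likelihood ratios (see Ingster and Suslina, 2003), and a change of measure through an intermediate alternative, as in the theory of error exponents. Lemmas A.3 and A.4 are what makes them work for adaptive designs.

Let $A$ be one of $\kappa_n$, $\kappa_n+\log\log n$ and $\log N$. Suppose that (7) fails for $t_n^*=\Psi(A)$, some $\varepsilon$ and some $\lambda_0$. Put
$$t=(1-\varepsilon)\Psi(A),\qquad h=(1-\varepsilon/2)\Psi(A),\qquad F=\{\bar\tau\le t,\ \mathcal S=\emptyset\}.$$
By FWER control, $\mathbb P_0[F]\ge c$ along a subsequence, to which we restrict attention. The event $F$ is determined by time $\zeta\wedge Nt$. From now on we abort the procedure at time $Nt$, so that $\bar\tau\le t$ always, and we keep $F$ unchanged. This preserves the cap and the number of rounds.

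Choose $\eta\in(0,1/2)$ with $(1+\eta)^2(1-\varepsilon/2)\le1-2\eta$. For $R\in\mathcal P_n$ set
$$\Delta_R=\sqrt{\frac{2(1+\eta)\lambda_0}{|R|}},\qquad b=\frac{\sqrt A}{\sqrt A+\sqrt{\ell_n}},\qquad B=e^{(1-\eta)A}.$$
Let $\mathbb P_R$ and $\mathbb P'_R$ correspond to the specimens $\lambda_0+\Delta_R\mathbf 1_R$ and $\lambda_0+b\Delta_R\mathbf 1_R$. Since $1/\rho_n\le|R|=o(N)$, under $\mathbb P_R$ we have $|R|K(\bar\lambda,\lambda_R)\to1+\eta$ uniformly. So $R$ is visible, and $\mathbb P_R[F]\le\beta_n$.

Let $\sigma_R$ be the first time at which the procedure ends, or the exposure of $R$ reaches $h|R|$, or the likelihood ratio of $\mathbb P'_R$ to $\mathbb P_0$ is at least $B$. Let $M_R$ be this likelihood ratio at time $\sigma_R$. Each photon multiplies it by at most $2$, so $M_R\le2B$. Moreover $\mathbb E_0[M_R]=1$. Lemma A.2 applies with $v=(1+\eta)b^2h=(1+\eta)(1-\varepsilon/2)A$ and gives

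$$\mathbb E_0\big[M_R\mathbf 1\{M_R\ge B\}\big]\le B^{-\eta}e^{\eta(1-2\eta)A}=e^{-\eta^2A}. \tag{12}$$

Next apply Lemma A.2 to the density of $\mathbb P'_R$ with respect to $\mathbb P_R$, stopped when the procedure ends or the exposure of $R$ reaches $h|R|$. Now $v=(1+\eta)(1-b)^2h=(1+\eta)(1-\varepsilon/2)\ell_n$. By Hölder's inequality,

$$\mathbb P'_R\big[F,\ \tau(R)<h|R|\big]\le\big(\beta_n^{\eta}\,e^{\eta(1-2\eta)\ell_n}\big)^{1/(1+\eta)}\le e^{-\eta^2\ell_n}\to0. \tag{13}$$

We shall contradict (13) by averaging over $R$. Define
$$\pi_R=\frac{w_R|R|}N,\qquad L_i=\sum_{R\ni i}w_RM_R,\qquad p=\lceil(\log\log n)^2\rceil,\qquad\|L\|_p=\Big(\frac1N\sum_iL_i^p\Big)^{1/p}.$$
In the next two lemmas we assume that the procedure is capped or that the packing is laminar. Let $\bar T$ be a fixed power of $\log n$ that exceeds $h$ and $\log n$ and, in the capped case, $T_n$. Note that $\bar T^{1/p}\to1$.

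**Lemma A.3 (Local mixtures).** *For every pixel $i$, we have $\mathbb E_0[L_i^p]\le2(1+2pB\delta_n)^p$.*

*Proof.* First let $R_1,\dots,R_m\ni i$, with $m\le p$ and $R_j\not\sim R_l$ for $j\ne l$. Put
$$e_j(u)=\frac{b\Delta_{R_j}}{\lambda_0}\,\mathbf 1\{i_u\in R_j,\ u\le\sigma_{R_j}\}.$$
By (10), $\prod_jM_{R_j}$ is the likelihood ratio for the predictable intensity $\lambda_0\prod_j(1+e_j(u))$, multiplied by
$$\exp\Big(\lambda_0\int_0^\zeta\Big[\prod_j(1+e_j(u))-1-\sum_je_j(u)\Big]du\Big).$$
Since $\sum_je_j(u)=O(p\sqrt{\rho_n})\le1$, the square bracket is at most $3\sum_{j<l}e_j(u)e_l(u)$. Also $\lambda_0e_j(u)e_l(u)\le3/\sqrt{|R_j||R_l|}$.

The time during which both $e_j$ and $e_l$ are non-zero is at most $\bar T|R_j\cap R_l|$. This is clear under a cap. In the laminar case, the intersection is the smaller of the two regions, and its likelihood ratio is stopped once its exposure per pixel reaches $h$. The exponent is therefore at most $5p^2\bar T\rho_n\to0$, so that
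$$\mathbb E_0\Big[\prod_jM_{R_j}\Big]\le2.$$

Now expand $L_i^p$ as a sum over sequences $(R_1,\dots,R_p)$ of regions through $i$. Call an index $l$ a *repetition* if $R_l\sim R_j$ for some $j<l$. Use $M_{R_l}\le2B$ for the repetitions and the preceding bound for the other indices. This gives $\mathbb E_0[\prod_lM_{R_l}]\le2(2B)^r$, where $r$ is the number of repetitions. Given $R_1,\dots,R_{l-1}$, the choices of $R_l$ have total weight at most $1$ by (8), and the repetitions among them have weight at most $p\delta_n$. Summing successively over $R_p,\dots,R_1$ proves the claim. ∎

The next bound is deterministic. In the laminar case it is a discrete embedding inequality of Carleson type.

**Lemma A.4 (Allocation of light).** *Let $0<s\le\bar T$. Let $\tau_i\ge0$ be any numbers with $\sum_i\tau_i\le Nt$ and, unless the packing is laminar, $\tau_i\le\bar T$. Then*
$$\sum_R\pi_RM_R\,\mathbf 1\{\tau(R)\ge s|R|\}\le\frac ts\,\bar T^{1/p}\,\|L\|_p.$$

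*Proof.* Put $\chi_R=\min\{1,s|R|/\tau(R)\}$ and $\tilde L_i=\sum_{R\ni i}w_R\chi_RM_R$. By Hölder's inequality, $s$ times the left-hand side is at most
$$\frac1N\sum_Rw_R\chi_RM_R\,\tau(R)=\frac1N\sum_i\tau_i\tilde L_i\le t^{1-1/p}\Big(\frac1N\sum_i\tau_i\tilde L_i^p\Big)^{1/p}.$$
For all $R_1,\dots,R_p\in\mathcal P_n$ we have
$$\tau\Big(\bigcap_lR_l\Big)\prod_l\chi_{R_l}\le\bar T\,\Big|\bigcap_lR_l\Big|.$$
This is immediate if all $\tau_i\le\bar T$. In the laminar case, the intersection is empty or equal to one of the $R_l$, and $\chi_R\tau(R)\le s|R|$. Expanding the $p$-th powers therefore gives $\sum_i\tau_i\tilde L_i^p\le\bar T\sum_iL_i^p$. As $t\ge1$, the claim follows. ∎

### A.4 Proof of Theorem 3.3(b)

Take $A=\kappa_n$ in Section A.3. Then $pB\delta_n\to0$, because $\kappa_n\ge c\log\log n$. Lemma A.3 gives $\mathbb E_0[\|L\|_p^p]\le e^{o(p)}$. This has two consequences.

First, $\|L\|_p\le1+o_{\mathbb P_0}(1)$ by Markov's inequality, since $p\to\infty$. Second, $\sum_R\pi_RM_R=N^{-1}\sum_iL_i$ has mean $1-o(1)$ and second moment at most $(\mathbb E_0[\|L\|_p^p])^{2/p}\le1+o(1)$. It therefore tends to $1$ in probability.

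By (12) and Lemma A.4 with $s=h$,
$$G:=\sum_R\pi_RM_R\,\mathbf 1\{M_R<B,\ \tau(R)<h|R|\}\ \ge\ 1-\frac th-o_{\mathbb P_0}(1).$$
Here $G\ge0$, the ratio $t/h<1$ is constant, and $\mathbb P_0[F]\ge c$. Hence $\liminf\mathbb E_0[\mathbf 1_FG]>0$.

On the event $\{M_R<B,\ \tau(R)<h|R|\}$ we have $\sigma_R=\zeta$, so $M_R$ is the likelihood ratio of the whole experiment. Since $\sum_R\pi_R\le1$, (13) yields
$$\mathbb E_0[\mathbf 1_FG]\le\sum_R\pi_R\,\mathbb P'_R\big[F,\ \tau(R)<h|R|\big]\to0.$$
This is a contradiction. Only specimens with the one background $\lambda_0$ have been used. ∎

### A.5 Proof of Proposition 3.1

*Covering for boxes and cubes.* Fix a negative power of two $\gamma\le\varepsilon/(2d)$. An integer interval $(u,v]$ has *order* $j$ if its length lies in $[2^j,2^{j+1})$. Shrink it to the largest subinterval whose endpoints are multiples of $\max\{1,\gamma2^j\}$. This removes at most a fraction $2\gamma$ of it.

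Sort the shrunken intervals that come from order $j$ by their length, and by their left endpoint modulo that length. This gives at most $4/\gamma^2$ classes. Each class consists of disjoint intervals of a common length in $[2^{j-1},2^{j+1})$.

Define $Q(R)$ by shrinking every side of $R$. Fixing an order and a class in each coordinate gives a family of disjoint congruent boxes, which we call a *grid*. The system $\mathcal Q_n$ is a union of $O(\log^dn)$ grids for boxes and of $O(\log n)$ grids for cubes. These numbers bound $\mu_n$.

*Packing for boxes and cubes.* Let $D=\lceil(\log\log n)^2\rceil$ and $c'=\min\{c/d,1/2\}$, where $m_n\ge n^c$. Admit the side lengths $2^D,2^{2D},\dots$ that lie in $[r_n,n^{c'}]$. They produce $J=(\log n)^{d-o(1)}$ shapes of boxes, or $J=(\log n)^{1-o(1)}$ shapes of cubes.

For each shape take the dyadic tiling, keep the tiles inside $I$, and give them weight $1/J$. Each tiling covers $(1-o(1))N$ pixels. Tiles of different shapes satisfy $|R\cap R'|\le2^{-D/2}\sqrt{|R||R'|}$. So (8) holds with $\rho_n=2^{-D/2}$ and $\delta_n=1/J$. Dyadic cubes form a laminar family.

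*Three facts on convex bodies.* First, by John (1948), every convex body contains an ellipsoid whose concentric dilation by $d$ contains the body. Second, a convex body $V$ with large inradius $\omega$ contains $(1+O(1/\omega))\operatorname{vol}V$ lattice points. Indeed, the union of the unit cubes centred at these points lies between two homothetic copies of $V$ with ratios $1\pm\sqrt d/(2\omega)$.

Third, let $\Theta\ge2$. Among the bodies with inradius at least $r$ and diameter at most $\Theta r$, at most $\Theta^C$ are pairwise incomparable. To see this, map the John ellipsoid of $V$ to the unit ball, take the convex hull of a $1/5$-net of the image of $V$, and map it back. This gives a polytope $P\subset V$ with a bounded number of vertices, such that $\frac54P$ contains a translate of $V$. Translate $V$ so that an inscribed ball of radius $r$ is centred at the origin, and round the vertices of $P$ to a lattice of mesh $r/(100\sqrt d)$. There are at most $\Theta^C$ outcomes. If $V$ and $V'$ give the same outcome, then $P\subset\frac{51}{50}V'$ and $P'\subset\frac{51}{50}V$, so the two bodies are comparable.

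In particular, $\log J_n=O(\log n)$. Fix pairwise incomparable $V_1,\dots,V_{J_n}\in\mathcal V_n$, and linear maps $\Phi_j$ that send the John ellipsoid of $V_j$ to a unit ball.

*Covering in (c).* Let $R=(V+v)\cap\mathbb Z^d$. By maximality, $V$ is comparable to some $V_j$. Then $\Phi_j(V+v)$ contains a ball of radius $1/2$ and has diameter at most $4d$. Let $W$ be the union of the cells of a fixed cubic mesh of width $\gamma$ that lie inside it, and set $Q(R)=\Phi_j^{-1}W\cap\mathbb Z^d$.

The set $W$ contains a homothetic copy of $\Phi_j(V+v)$ with ratio $1-2\gamma\sqrt d$. By the second fact, $|Q(R)|\ge(1-\varepsilon)|R|$ if the constant $\gamma$ is small. For each $j$, only a bounded number of possible sets $W$ contain a given point. Hence $\mu_n=O(J_n)$.

*Packing in (c).* Define $\rho=\rho_n$ by $\log(1/\rho)=\sqrt{\log J_n\,\log\log n}$, and let $R_j=V_j\cap\mathbb Z^d$. Say that $j$ and $l$ *conflict* if $R_j\sim R_l+v$ for some $v\in\mathbb Z^d$. In that case $|R_j\cap(R_l+v)|\ge\rho^2|R_j|$ and $|R_l|\le\rho^{-2}|R_j|$.

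By the second fact and its proof, suitable translates of $2\Phi_jV_j$ and $2\Phi_jV_l$ then intersect in volume at least $c\rho^2$, and $\operatorname{vol}\Phi_jV_l\le C\rho^{-2}$. The intersection has bounded diameter, so by John's theorem it contains a ball of radius $c\rho^2$. Thus $\Phi_jV_l$ has inradius at least $c\rho^2$. In view of its volume, its diameter is at most $C\rho^{-2d}$. Comparability is invariant under invertible linear maps. By the third fact, each $j$ therefore conflicts with at most $\rho^{-C}$ indices.

Greedy selection gives at least $\rho^CJ_n=J_n^{1-o(1)}$ shapes without mutual conflicts. At most one of them has fewer than $1/\rho$ pixels, since two such shapes would conflict. Discard it, and let $J$ shapes remain. Let $\mathcal P_n$ consist of all their integer translates inside $I$, with weights $w_R=1/(J|R|)$. The diameters are $o(n)$, so (8) holds with $\delta_n=1/J$. ∎

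### A.6 Proof of Theorem 3.5

*Upper bounds.* For one round use Algorithm 1 with $a_1=a_*=(1+o(1))\log N$. For two rounds use $(a_1,a_2)=(\kappa_n+\log\log n,\ a_*)$. Section A.2 gives validity, and (11) shows that the expected dose of the second round tends to zero.

*Lower bound for two rounds.* Take $A=\kappa_n+\log\log n$ in Section A.3, with the dyadic packing of Section A.5. If $\ell_n/\log\log n\to\infty$ along a further subsequence, then $\Psi(A)/\Psi(\kappa_n)\to1$ there, and Theorem 3.3(b) gives a contradiction. We may therefore assume $\ell_n=O(\log\log n)$. Then $t=O(\log\log n)$ and $B\le(\log n)^{d+1}$.

Define $M_R$ as before, but from the first round only. Then (12) and Lemma A.3 still hold. The set $\mathcal A=\{R\in\mathcal P_n:\tau^{(1)}(R)<h|R|\}$ is $\mathcal F_0$-measurable. Since $\sum_R\pi_R\tau^{(1)}(R)/|R|\le t$, we have $\sum_{R\in\mathcal A}\pi_R\ge1-t/h-o(1)$.

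Put $s=\frac1{12}\log n$. Let $\tilde M_R$ be the likelihood ratio of $\mathbb P_R$ to $\mathbb P_0$ for the second round, stopped when the exposure of $R$ in that round reaches $s|R|$. Given the first round, it has mean $1$ and, by Lemma A.2, second moment at most $e^{3s}=n^{1/4}$.

For disjoint $R$ and $R'$, the product $M_R\tilde M_RM_{R'}\tilde M_{R'}$ is again a likelihood ratio. Within one tiling, the variables $M_R\tilde M_R$ are therefore uncorrelated given $\mathcal F_0$, with mean $1$ and variance at most $2Bn^{1/4}$. All tiles satisfy $|R|/N\le n^{-1/2}$. Averaging over the tilings, we find that $\sum_{R\in\mathcal A}\pi_RM_R\tilde M_R$ has conditional variance at most $2Bn^{-1/4}\to0$. So this sum is at least $1-t/h-o_{\mathbb P_0}(1)$.

Remove from it the terms with $M_R\ge B$ or $\tau^{(2)}(R)\ge s|R|$, and call the remainder $G$. Both conditions are determined by the first round. By (12), Lemma A.3, and Lemma A.4 applied to $\tau^{(2)}$, the removed terms have expectation at most
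$$e^{-\eta^2A}+\frac ts\,(2\bar T)^{1/p}(1+2pB\delta_n).$$
This tends to zero because $B\delta_n\le(\log n)^{1-\eta}$. Hence $\liminf\mathbb E_0[\mathbf 1_FG]>0$.

Let $\mathbb P''_R$ have the intensities of $\mathbb P'_R$ in the first round and those of $\mathbb P_R$ in the second. In every term of $G$, the product $M_R\tilde M_R$ is the full likelihood ratio of $\mathbb P''_R$ to $\mathbb P_0$. Thus
$$\mathbb E_0[\mathbf 1_FG]\le\sum_R\pi_R\,\mathbb P''_R[F,\ R\in\mathcal A].$$
On $\{R\in\mathcal A\}$, the intensities under $\mathbb P''_R$ and $\mathbb P_R$ differ by $(1-b)\Delta_R$ for a time shorter than $h|R|$, and agree otherwise. The proof of (13) gives $\mathbb P''_R[F,\ R\in\mathcal A]\le e^{-\eta^2\ell_n}\to0$, a contradiction.

*Lower bound for one round.* Take $A=\log N$. Use only the tiling by the smallest cubes of the packing, with $\pi_R=|R|/N=N^{-1+o(1)}$, and define $\mathcal A$ as above. Given $\mathcal F_0$, the sum $\sum_{R\in\mathcal A}\pi_RM_R$ has mean at least $1-t/h-o(1)$ and variance at most $2BN^{-1+o(1)}\to0$. By (12) and (13), we reach a contradiction as in Section A.4. ∎

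### A.7 Proof of Theorem 3.6

The lower bounds in Sections A.4 and A.6 use the cap only through Lemmas A.3 and A.4. These hold without it for the laminar packing by cubes, which is also a packing within the system of boxes. This proves all lower bounds. The upper bounds for cubes, and those for one round, follow from Theorems 3.3 and 3.5. It remains to treat two and three rounds for boxes in dimension $d=2$.

For $\mathcal U\subset\mathcal Q_n$, consider the linear program
$$\Pi(\mathcal U)=\min\Big\{\sum_i\phi_i:\ \phi_i\ge0,\ \ \sum_{i\in Q}\phi_i\ge|Q|\text{ for all }Q\in\mathcal U\Big\}.$$
The function $\Pi$ is monotone and subadditive, and $\Pi(\mathcal U)\le|\bigcup\mathcal U|$. The feasible point constructed below is a random analogue of the Riesz products over rectangles of equal area that Halász (1981) used in discrepancy theory.

**Lemma A.5 (Sharing light between rectangles).** *Let $d=2$, let $\mathcal Q_n$ be as in Section A.5, and let $q=(\log n)^{-a}$ with fixed $a>0$. Let $Y_i$, $i\in I$, be i.i.d. Poisson with mean $\nu\ge1$. For $Q\in\mathcal Q_n$, let $\xi_Q\in\{0,1\}$ be a function of $Y(Q)=\sum_{i\in Q}Y_i$ with $\mathbb E[\xi_Q]\le q$. Then, uniformly in $\nu$,*
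$$\mathbb E\big[\Pi(\{Q:\xi_Q=1\})\big]=O(qN\log n\,\log\log n).$$

*Proof.* Let $\Gamma$ be a large fixed power of $\log n$, and put $D=\lceil\log_2\Gamma\rceil+2$. Sort the grids with orders $(j_1,j_2)$ by $j_1+j_2$, by $j_1$ modulo $D$, and by the labels of their two classes. This gives $O(\log n\log\log n)$ chains. A chain consists of $m=O(\log n)$ grids $\mathcal G_1,\dots,\mathcal G_m$. From one grid to the next, the width grows and the height shrinks by a factor of at least $\Gamma$. Hence

$$|Q\cap Q'|\le\Gamma^{-|j-l|}|Q|\qquad\text{for }Q\in\mathcal G_j,\ Q'\in\mathcal G_l. \tag{14}$$

By subadditivity it suffices to prove the bound $O(qN)$ for one chain. Put $\theta=m^{3/2}q^{-2}\Gamma^{-1/2}$, and choose $\Gamma$ so large that $m\theta\le q$. Define
$$g_Q=1+\frac{\xi_Q-\mathbb E[\xi_Q]}{2q}.$$
Then $\mathbb E[g_Q]=1$, $1/2\le g_Q\le1/q$ and $\mathbb E[g_Q^2]\le1/q$. Moreover $g_Q\ge1/(2q)$ if $\xi_Q=1$. Write $g_j(i)=g_Q$ if $i\in Q\in\mathcal G_j$, and $g_j(i)=1$ if $\mathcal G_j$ does not cover $i$.

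*Step 1: near independence.* Take at most $2m$ distinct rectangles of the chain, and $f_Q\in\{g_Q,g_Q^2\}$ for each. We claim that

$$\mathbb E\Big[\prod_Qf_Q\Big]=(1+O(\theta))\prod_Q\mathbb E[f_Q]. \tag{15}$$

Let $O_Q$ be the part of $Q$ covered by the other chosen rectangles. By (14), $|O_Q|\le2m|Q|/\Gamma\le|Q|/2$. Given the counts on all the sets $O_Q$, the $f_Q$ are independent. Their conditional means have the form $\bar f_Q(Y(O_Q))$.

The total variation distance between a Poisson law with mean $v$ and its shift by one equals its largest atom, which is at most $v^{-1/2}$. Hence $\bar f_Q$ is Lipschitz with constant $2q^{-2}(\nu|Q|)^{-1/2}$. Let $Y'$ be an independent copy of $Y$, and set
$$s_Q=4mq^{-2}(\nu|Q|)^{-1/2},\qquad Z_Q=s_Q\big(Y(O_Q)-Y'(O_Q)\big).$$
Since $\mathbb E[f_Q]\ge1$, we have $\big|\bar f_Q(Y(O_Q))/\mathbb E[f_Q]-1\big|\le\mathbb E[\,|Z_Q|\mid Y]/(2m)$. By the inequalities of Hölder and Jensen, the relative error in (15) is at most $\max_Q\mathbb E[e^{|Z_Q|}]-1$.

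If $O_Q$ is empty, then $Z_Q=0$. Otherwise $|Q|\ge\Gamma$ by (14), so $s_Q\le4\theta$, and also $s_Q^2\nu|O_Q|\le32\theta^2$. Therefore $\mathbb E[Z_Q^2]=O(\theta^2)$ and
$$\mathbb E[e^{\pm2Z_Q}]=\exp\big(2\nu|O_Q|(\cosh2s_Q-1)\big)=O(1).$$
The Cauchy–Schwarz inequality gives $\mathbb E[e^{|Z_Q|}]-1\le\mathbb E[|Z_Q|e^{|Z_Q|}]=O(\theta)$. This proves (15).

*Step 2: concentration.* For $Q\in\mathcal G_j$ let
$$W_Q=\frac1{|Q|}\sum_{i\in Q}\prod_{l\ne j}g_l(i).$$
Choose $i,i'\in Q$ independently and uniformly. Let $S$ be the number of $l\ne j$ for which they lie in the same rectangle of $\mathcal G_l$. By (15), $\mathbb E[W_Q]=1+O(\theta)$ and $\mathbb E[W_Q^2]\le(1+O(\theta))\mathbb E[q^{-S}]$.

If $S\ge r\ge1$, then one of these indices satisfies $|l-j|\ge r/2$. By (14), this has probability at most $4\Gamma^{-r/2}$. Thus
$$\mathbb E[q^{-S}]\le1+4\sum_{r\ge1}(q\sqrt\Gamma)^{-r}=1+O(\theta).$$
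Chebyshev's inequality yields $\mathbb P[W_Q<1/2]=O(\theta)$.

*Step 3: a feasible point.* With $Q$ running over the chain, put
$$\phi_i=4q\prod_{j=1}^mg_j(i)+\sum_{Q\ni i}\mathbf 1\{W_Q<1/2\}.$$
Let $\xi_Q=1$. If $W_Q\ge1/2$, the first term sums over $Q$ to $4q\,g_QW_Q|Q|\ge|Q|$. Otherwise the second term is at least one on $Q$. So $\phi$ is feasible. By Steps 1 and 2,
$$\mathbb E\Big[\sum_i\phi_i\Big]\le4qN(1+O(\theta))+O(m\theta N)=O(qN).\qquad∎$$

To finish the proof of Theorem 3.6, modify Algorithm 1 as follows. In each round $j\ge2$, expose pixel $i$ for time $t_j\phi_i$, where $\phi$ solves the linear program for the living sets. Then $\tau^{(j)}(Q)\ge t_j|Q|$ for all living $Q$, so the procedure is valid by Section A.2.

Fix $\lambda_0$, so that $\nu=t_1\lambda_0\ge1$ for large $n$, and work under $\mathbb P_0$. On $\Omega_-$, every survivor of round 1 satisfies (5) with $\lambda_0$ in place of $\hat\lambda$. Let $\xi_Q$ be the indicator of the latter event. By Lemma A.1(a), $\mathbb E_0[\xi_Q]\le e^{-z_1^2}\le q:=e^{-(1+\varepsilon)a_1}$. For both choices of $a_1$ below, Lemma A.5 applies. The expected dose of round 2 is therefore
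$$O\big(t_2(q\log n\,\log\log n+e^{-y^2})\big).$$

For two rounds take $(a_1,a_2)=(2\log\log n,\ a_*)$. Then $t_2=O(\log n)$ and $q=(\log n)^{-2-2\varepsilon}$, so this bound tends to zero.

For three rounds take $(a_1,a_2,a_3)=(\log\log n,\ 3\log\log n,\ a_*)$. Then $t_2\le3t_1$ and $q=(\log n)^{-1-\varepsilon}$, so the bound is $o(t_1)$. For round 3 use $\Pi(\mathcal U)\le|\bigcup\mathcal U|$ and $\mu_n=O(\log^2n)$. Its expected dose is at most $t_3(\mu_ne^{-z_2^2}+e^{-y^2})$, which tends to zero because $z_2^2\ge3(1+4\varepsilon)\log\log n$.

In both cases $\bar\tau\ge t_1$ and $\mathbb E_0[\bar\tau]=(1+o(1))t_1$. Since $\varepsilon$ is arbitrary, (6) follows. ∎
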